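# The upper variance in linear regression under model uncertainty: sharp minimax bounds without blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Yao estimate the mean and variance bounds of a distribution-uncertain regression model by assuming that the data come in long homogeneous groups. We study what can be achieved when the mean and the variance may change at every observation. We assume that the errors are independent, that the uncertain means are nonrandom and bounded by a known constant, and that a fixed fraction of the errors are normal with the upper variance. The lower variance and the two mean bounds then have no uniformly consistent estimator in general, but the upper variance does. For normal errors we determine its minimax risk up to constants, for every design with a fixed number of covariates and uniformly in the sizes of the two uncertainties. When both sizes are fixed and positive, the risk from $T$ observations is of order $(\log T)^{-2/3}$, which is slower than under either uncertainty alone. When the regression coefficient is known we also find the exact constant, which involves a complete elliptic integral. For G-normal errors with mean uncertainty the risk is of order $(\log T)^{-1/2}$, and the Chebyshev fit attains the exact constant for every design.

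## 1 Introduction

The theory of sublinear expectation [14] replaces the single error distribution of a statistical model by a family of distributions. Its basic example is the G-normal distribution, which collects the laws of $\int_0^1\theta_s\,dB_s$ over all volatility processes $\theta$ with values in $[\underline\sigma,\overline\sigma]$. The upper variance $\overline\sigma^2$ determines the worst-case expectation of every convex loss, so applications of the theory need an estimate of it.

Yang and Yao [18] brought this framework to regression through the model
$$Y=\beta^\top X+\eta+\varepsilon ,\tag{1.1}$$
where $\eta\in[\underline\mu,\overline\mu]$ is an uncertain mean and $\varepsilon$ is G-normal. To obtain estimators they specialize (1.1) in two ways. Each error is an ordinary normal variable, and the mean and variance are constant on groups of $n_0$ consecutive observations. Their consistency argument uses moving blocks that fit inside a group and whose length tends to infinity. The upper variance needs a separate step, in which local centering removes $\eta$.

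The model (1.1) itself contains neither specialization. Which of its parameters can be estimated without them, and how accurately?

We answer this for independent errors and nonrandom means $|\eta_i|\le M$, assuming that a fixed fraction of the errors are $N(0,\overline\sigma^2)$. We normalize $\overline\sigma^2\le1$ and write $D$ for a known bound on $\overline\sigma^2-\underline\sigma^2$. Proposition 2.1 shows that $\underline\mu$, $\overline\mu$ and $\underline\sigma^2$ cannot in general be recovered. For $\overline\sigma^2$, the minimax mean absolute error has the following orders when $M$, $D$ and the number of covariates are fixed.

| Errors | $M=0$ | $M>0$ |
|---|---|---|
| normal, $D=0$ | $T^{-1/2}$ | $\log\log T/\log T$ |
| normal, $D>0$ | $(\log T)^{-2}$ | $(\log T)^{-2/3}$ |
| G-normal, $D>0$ | $(\log T)^{-1}$ | $(\log T)^{-1/2}$ |

The main contribution is the lower right part of the table, where the two uncertainties interact. Theorem 3.1 gives one formula for the first two rows, uniformly in $M$ and $D$. Theorem 3.2 finds the constant in front of $(\log T)^{-2/3}$ when $\beta$ is known and $D<1$. Theorem 4.1 gives the last row, with the exact constant when $M>0$.

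Existing estimators of uncertainty bounds take maxima and minima of block statistics, following Jin and Peng [5]; see [9, 15, 18]. The recent regression procedure of Li and Yang [8] also assumes homogeneous groups, and it estimates the mean bounds from blocks much longer than $\log T$. The closest minimax result is due to Kotekal [6]. For bounded normal means with one common variance, he proved that the optimal squared error is of order $(\log\log T/\log T)^2$. The first row of the table is thus known, apart from the covariates. Liu, Xu and Xing [10] study a related functional, the sub-Gaussian parameter. We know of no earlier minimax result for the upper variance under both uncertainties.

Our proofs use the duality between polynomial approximation and moment matching from [3, 7], and Chebyshev polynomials and Gaussian quadrature as in [17]. To these we add a Brownian motion stopped at the mean bounds, which trades mean uncertainty for variance uncertainty, and a matching family of polynomial solutions of the heat equation.

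Section 2 sets up the problem and states the basic lower bound. Sections 3 and 4 treat normal and G-normal errors, and Section 5 concludes. Appendix A lists the classical facts that we use. The proofs are in Appendix B.

## 2 Regression under distribution uncertainty without groups

Fix an integer $q\ge0$ and a number $0<p\le1/4$. Let $M\ge0$ and $0\le D\le1$. These four quantities are known to the statistician. The design $x_1,\dots,x_T\in\mathbb R^q$ is deterministic and arbitrary. The case $q=0$ corresponds to known $\beta$.

**Data generation process.** We observe
$$y_i=\beta^\top x_i+\eta_i+\varepsilon_i,\qquad 1\le i\le T,\tag{2.1}$$
where $\beta\in\mathbb R^q$ and $\eta_i\in[-M,M]$ are unknown constants and the $\varepsilon_i$ are independent. The unknown variance bounds satisfy $0<\underline\sigma^2\le\overline\sigma^2\le1$ and $\overline\sigma^2-\underline\sigma^2\le D$. At least $pT$ of the errors, at unknown positions, are $N(0,\overline\sigma^2)$. We consider two classes of errors.

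- **(N)** Each $\varepsilon_i$ is $N(0,\sigma_i^2)$ with $\sigma_i\in[\underline\sigma,\overline\sigma]$.
- **(G)** Each $\varepsilon_i$ has the law of $\int_0^1\theta_s\,dB_s$ for some progressively measurable $\theta$ with values in $[\underline\sigma,\overline\sigma]$. The process $\theta$ may depend on $i$.

Class (N) is the process of [18] with $n_0=1$, and (G) allows the whole G-normal family. A mean interval with unknown center is covered by including an intercept in $x_i$. Some frequency condition is necessary, because a change in the variance of a single observation cannot be detected consistently. The minimax risks are
$$R_N=\inf_{\hat s}\sup_{\rm (N)}E|\hat s-\overline\sigma^2|,\qquad R_G=\inf_{\hat s}\sup_{\rm (G)}E|\hat s-\overline\sigma^2| .$$

Throughout, $L=\log T$ and $\varphi_v$ is the $N(0,v)$ density. Let $S$ be the exit time of the standard Brownian motion $B$ from $(-M,M)$, with $S=0$ if $M=0$. For $0<\delta<1$, the process $\varphi_{1-t}(y-B_t)$ is a bounded martingale on $[0,\delta]$. Hence
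$$\varphi_1(y)=E\,\varphi_{1-S\wedge\delta}(y-B_{S\wedge\delta}).\tag{2.2}$$
Thus a single normal law is exactly a mixture of normal laws with bounded means and smaller variances.

**Proposition 2.1.** *Let $M>0$ and $0<D<1$, and let $p$ be small enough in terms of $M$ and $D$. Under (N), none of $\min_i\eta_i$, $\max_i\eta_i$ and $\min_i\sigma_i^2$ has a uniformly consistent estimator. This remains true if $\beta$ is known and each of these extremes is attained by at least $pT$ indices.*

Identity (2.2) also limits the accuracy for $\overline\sigma^2$. It writes $N(0,1)$ as a mixture with variance $1-\delta$, except on the event $\{S<\delta\}$. The next lemma says when the contribution of this event can be hidden among the smaller variances. Define the complete elliptic integral
$$\mathcal K(D)=\int_0^1\frac{dx}{\sqrt{x(x+D)(1+Dx)}} .$$

**Lemma 2.1.** *Let $0<D<1$, $0<\delta\le D/4$ and $N\ge1$, and put*
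$$\tau=\frac{2\log N}{\mathcal K(D)\sqrt{D-2\delta}} .$$
*If $E\big[e^{\tau\sqrt{\delta-S}};\,S<\delta\big]\le2$, then for every design*
$$R_N\ge\frac\delta2\Big(1-\frac1N\sqrt{T/\delta}-2e^{-T/72}\Big).$$

For fixed $M$ and $D$ we take $\tau$ of order $L$, while $P(S<\delta)$ is about $e^{-M^2/(2\delta)}$. Balancing $L\sqrt\delta$ against $1/\delta$ gives $\delta\asymp L^{-2/3}$.

## 3 The upper variance under normal errors

Put
$$\ell=\log\Big(2+\frac1{D+M^2/L+1/T}\Big),\qquad \kappa=\frac L\ell,\qquad
\varrho=\frac D{\kappa^2}+\Big(\frac{M^4D}{\kappa^2}\Big)^{1/3}+\frac{M^2}\kappa .$$

**Theorem 3.1.** *There are constants $c,C,T_0>0$, depending only on $p$ and $q$, such that for all $T\ge T_0$, all designs, all $M\ge0$ and all $0\le D\le1$,*
$$c\min\{1,\,T^{-1/2}+\varrho\}\le R_N\le C\min\{1,\,T^{-1/2}+\varrho\}.$$

The first term of $\varrho$ is the cost of variance uncertainty and the last is the cost of mean uncertainty. The middle term appears only when both are present. For fixed $D>0$ we have $\kappa\asymp L$, so mean uncertainty leaves the rate $L^{-2}$ unchanged only if $M=O(1/L)$.

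**Theorem 3.2.** *Fix $M>0$ and $0<D<1$. If $q=0$, then as $T\to\infty$,*
$$R_N=(1+o(1))\;\frac32\left(\frac{M^2\sqrt D\,\mathcal K(D)}{4\log T}\right)^{2/3}.$$
*For $q\ge1$, the right side is a lower bound for every sequence of designs.*

Theorem 3.1 also shows that very short groups already help. Suppose that observations $2j-1$ and $2j$ are known to share their uncertain mean and their variance. The differences $(y_{2j}-y_{2j-1})/\sqrt2$ then satisfy (N) with $M=0$, so the risk is $O(L^{-2})$.

### 3.1 Estimators attaining the bounds

For a real polynomial $f$, let
$$u_f(\eta,t)=\sum_{m\ge0}\frac{(2\eta^2)^m}{(2m)!}f^{(m)}(t).$$
This is the classical series solution [16] of $\partial_tu=\frac12\partial_\eta^2u$ with $u(0,t)=f(t)$ and $\partial_\eta u(0,t)=0$. The estimators depend on $f$, a threshold $A$ and a grid of mesh $h$.

**Step 1. Residuals.** Let $\Pi$ be the orthogonal projection onto the column space of the design, and let $r=(I-\Pi)y$. Keep the indices in $\mathcal I=\{i:\Pi_{ii}\le2q/(pT)\}$.

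**Step 2. A statistic for each candidate value $s$.** Compute
$$\Psi(s)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}u_f(r_i,-s).$$

**Step 3. The estimate.** Let $\hat s$ be the smallest grid point with $\Psi(s)\le2A$, or $1$ if there is none.

The properties required of $f$ are as follows. Write $M'=(1+\sqrt{2q/p})M$.

**Lemma 3.1.** *Let $f$ have degree at most $k$. Let $A\ge1$, $h\ge4q/(pT)$ and $0<\Delta\le t_1\le\infty$. Suppose that for all $|\eta|\le M'$,*

- *(a) $|u_f(\eta,t)|\le A$ for $-D-2h\le t\le0$;*
- *(b) $u_f(\eta,t)\ge-A$ for $0\le t\le t_1$;*
- *(c) $u_f(\eta,t)\ge8A/p$ for $\Delta\le t\le t_1$.*

*Then under (N), $E\Psi(s)\le A$ for $0\le s-\overline\sigma^2\le h$, and $E\Psi(s)\ge3A$ for $\Delta+h\le\overline\sigma^2-s\le t_1$. Moreover, with an absolute constant $C$, for all $s$ and all $w>\overline\sigma^2$,*
$$\operatorname{Var}\Psi(s)\le\frac{Ck^4}{T(w-\overline\sigma^2)}\exp\Big(\frac{M'^2}{2(w-\overline\sigma^2)}\Big)\max_{z\in\mathbb C,\ |z-(w-s)|\le w}|f(z)|^2 .\tag{3.1}$$

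For Theorem 3.1 we take $f$ to be a shifted Chebyshev polynomial. When $\kappa$ is bounded, the mean squared residual suffices. For Theorem 3.2 we replace the Chebyshev polynomial by its analogue for a slit disc, smoothed by the heat kernel, and we add $\Delta/2$ to $\hat s$.

## 4 The upper variance under G-normal errors

Under (G), an estimator based on the largest residual is optimal. Let $\overline\Phi$ be the standard normal tail function, and define $z_T$ by $\overline\Phi(z_T)=1/T$. Let
$$Q=\min_{\beta'\in\mathbb R^q}\max_{i\le T}|y_i-\beta'^\top x_i|$$
be the error of the Chebyshev fit. Let $\hat\sigma$ be the projection of $(Q-M/2)/z_T$ onto $[0,1]$.

**Theorem 4.1.** *Fix $0<D\le1$ and $M\ge0$. For every sequence of designs, as $T\to\infty$,*
$$R_G=(1+o(1))\frac M{\sqrt{2\log T}}\quad\text{if }M>0,\qquad\qquad R_G\asymp\frac1{\log T}\quad\text{if }M=0.$$
*The estimator $\hat\sigma^2$ attains both bounds.*

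The lower bound uses a sufficient condition for membership in the G-normal family. It combines the one-dimensional case of Caffarelli's contraction theorem [2] with the martingale used in Bass's embedding [1].

**Lemma 4.1.** *Let $0<a\le b$. Let $e^{-V}$ be an even probability density such that $V'$ is Lipschitz and $1/b\le V''\le1/a$ almost everywhere. Then $e^{-V}$ is the density of $\int_0^1\theta_s\,dB_s$ for some progressively measurable $\theta$ with values in $[\sqrt a,\sqrt b]$.*

## 5 Conclusion

Without homogeneous groups, three of the four uncertainty parameters of [18] cannot in general be estimated. The upper variance can be, provided a fixed fraction of the errors attain it. With both uncertainties present, its optimal error is of order $(\log T)^{-2/3}$ for normal errors and $(\log T)^{-1/2}$ for G-normal errors.

Two questions remain open. For normal errors and unknown $\beta$, we have determined the rate but not the constant. Also, the estimators use $M$, and under (N) they use $D$ and $p$; we have not studied adaptation to these quantities.

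## Appendix A. Preliminaries

### A.1 Hermite polynomials

The facts on orthogonal polynomials here and in A.2 are classical; see [12, 13]. The probabilists' Hermite polynomials satisfy Cramér's inequality $|He_m(y)|\le C\sqrt{m!}\,e^{y^2/4}$. For $b>0$, the functions $e_m(y)=He_{2m}(y/\sqrt b)/(2^mm!)$ are orthogonal in $L^2(\varphi_b)$ and have norm at most $1$. In that space,
$$\frac{\varphi_{b+z}}{\varphi_b}=\sum_{m\ge0}\Big(\frac zb\Big)^me_m,\qquad
\frac{E\varphi_b(\cdot-\eta)}{\varphi_b}=\sum_{m\ge0}\frac{E\eta^{2m}}{(2m-1)!!\,b^m}\,e_m,\tag{A.1}$$
for $|z|<b$ and for bounded symmetric $\eta$. Gauss–Hermite quadrature with $k$ nodes gives a symmetric variable $\xi_k$ with $|\xi_k|\le2\sqrt k$ and $E\xi_k^{2m}\le(2m-1)!!$ for all $m$, with equality for $m<k$.

### A.2 Chebyshev polynomials

The Chebyshev polynomial $\mathsf T_k$ satisfies $|\mathsf T_k(z)|\le(1+2|z|)^k$ on $\mathbb C$. For each $m\ge0$, $|\mathsf T_k^{(m)}|\le\mathsf T_k^{(m)}(1)$ on $[-1,1]$, and $\mathsf T_k^{(m)}\ge0$ on $[1,\infty)$. Since $\mathsf T_k(1+2a^2)=\cosh(2k\operatorname{arsinh}a)$,
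$$\tfrac12e^{5ka/3}\le\mathsf T_k(1+2a^2)\le e^{2ka},\qquad0\le a\le1.\tag{A.2}$$

Let $g$ be a polynomial of degree at most $k$, let $I$ be a compact interval, and let $I'$ be a compact interval in the interior of $I$. Then
$$\max_{I'}|g^{(m)}|\le(Ck)^m\max_I|g|,\qquad 0\le m\le k,\tag{A.3}$$
where $C$ depends only on $I$ and $I'$. Indeed, Bernstein's bound on ellipses gives $|g(z)|\le e^{Ck|\operatorname{Im}z|}\max_I|g|$ near $I'$. Cauchy's estimate on circles of radius $cm/k$ then gives (A.3).

### A.3 The exit time

We use $P(S\le s)\le2e^{-M^2/(2s)}$ and $Ee^{-LS}=1/\cosh(M\sqrt{2L})$. For a function $g$, write $g^\sharp=\frac12\{g(\cdot-M)+g(\cdot+M)\}$. By symmetry of $B$, identity (2.2) becomes
$$\varphi_1=E[\varphi_{1-\delta}(\cdot-B_\delta);S\ge\delta]+\nu^\sharp,\qquad \nu=E[\varphi_{1-S};S<\delta].\tag{A.4}$$

### A.4 The slit disc

Let $0<D<1$ and $\mathcal K=\mathcal K(D)$. By the Schwarz–Christoffel formula [11],
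$$\zeta(z)=\int_0^z\frac{dx}{\sqrt{x(x+D)(1+Dx)}}$$
maps the upper half-plane onto a rectangle $(0,2\mathcal K)\times(0,H)$. The substitution $x\mapsto1/x$ gives $\zeta(1/\bar z)=2\mathcal K-\overline{\zeta(z)}$. So the upper half of the unit disc is mapped onto $(0,\mathcal K)\times(0,H)$. The segments $[-D,0]$, $[0,1]$ and $[-1,-D]$ go to the left, bottom and top sides, and the semicircle goes to the right side. This has two consequences.

(i) The function $\omega=\operatorname{Re}\zeta/\mathcal K$, extended by $\omega(\bar z)=\omega(z)$, is harmonic in the unit disc minus $[-D,0]$. It equals $0$ on the slit and $1$ on the circle.

(ii) If $\alpha$ is a positive integer multiple of $\pi/H$, then $\cosh(\alpha\zeta)$ is real on $(-1,1)$. By reflection it is analytic in the unit disc. It is bounded by $e^{\alpha\mathcal K}$ there and by $1$ on $[-D,0]$.

For $x>0$ we have $\zeta(x)\le2\sqrt{x/D}$, and the ratio of the two sides tends to $1$ as $x\downarrow0$. Bounding the integrand below by $1/(\sqrt2(x+D))$ gives $\mathcal K(D)\ge2^{-1/2}\log(1+1/D)$.

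### A.5 Le Cam's bound

Fix one of the classes (N) and (G). A *prior of level $b$* is a distribution on pairs (mean, error law) with the following properties. The mean lies in $[-M,M]$. The error laws belong to the class for one admissible interval $[\underline\sigma^2,b]$. The error law is $N(0,b)$ with probability at least $1/3$.

Let $F_1$ and $F_0$ be the densities of mean plus error under priors of levels $1$ and $1-\delta$. Then the minimax risk $R$ of the class satisfies
$$R\ge\frac\delta2\Big(1-\mathrm{TV}(F_0^{\otimes T},F_1^{\otimes T})-2e^{-T/72}\Big).\tag{A.5}$$
To see this, take $\beta=0$ and draw the $T$ pairs independently. By Hoeffding's inequality, the frequency condition fails with probability at most $e^{-T/72}$. Now integrate $(|\hat s-1|\wedge\delta)+(|\hat s-1+\delta|\wedge\delta)\ge\delta$ against the minimum of the two joint densities.

## Appendix B. Proofs

Final estimates are projected onto $[0,1]$, so their error never exceeds $1$. In the lower bounds we write $b=1-\delta$.

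### B.1 Proof of Proposition 2.1

Take $\beta=0$. Draw the pairs $(\eta_i,\sigma_i^2)$ independently from the equal mixture of the point mass at $(0,1)$ and the law of $(B_{S\wedge D},1-S\wedge D)$. Each of the events $\eta_i=-M$, $\eta_i=M$, $\sigma_i^2=1-D$ and $\sigma_i^2=1$ has positive probability. Let $p$ be smaller than all four probabilities.

With probability tending to one, the sequence is admissible and its three extremes are $(-M,M,1-D)$. By (2.2), the data are i.i.d. $N(0,1)$. They have the same law under the constant sequence $(0,1)$, whose extremes are $(0,0,1)$. No estimator is consistent in both cases. $\square$

### B.2 Proof of Lemma 2.1

Let $\rho=1-2\delta/D\ge1/2$. For real polynomials $f$, define
$$\|f\|_*=\max\Big\{\max_{[-\rho D,0]}|f|,\ \frac1N\max_{|z|=\rho}|f(z)|\Big\},\qquad \Lambda f=E[f(\delta-S);S<\delta].$$
The function $\log|f(z)|-\omega(z/\rho)\log N$ is subharmonic in the disc of radius $\rho$ minus $[-\rho D,0]$. The maximum principle and A.4 give
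$$|f(t)|\le N^{\omega(t/\rho)}\|f\|_*\le e^{\tau\sqrt t}\|f\|_*,\qquad0\le t\le\delta .$$
By the hypothesis, $|\Lambda f|\le2\|f\|_*$.

Identify $f$ with the pair consisting of $f$ on the slit and $f/N$ on the circle. The Hahn–Banach and Riesz theorems give a real signed measure $\lambda$ on $[-\rho D,0]$ and a real-linear functional $\lambda'$ on the continuous functions on the circle such that
$$\Lambda f=\int f\,d\lambda+\lambda'(f/N),\qquad\|\lambda\|+\|\lambda'\|\le2 .$$
Add to $\lambda$ an atom of signed mass $\lambda'(1/N)$ at $0$. Then $\|\lambda\|\le2$, the total mass of $\lambda$ is $P(S<\delta)$, and
$$\Big|\Lambda(z^m)-\int z^m\,d\lambda\Big|\le\frac{2\rho^m}N,\qquad m\ge1.\tag{B.1}$$
Write $\lambda=\lambda_+-\lambda_-$. Since the total mass is nonnegative, $\|\lambda_-\|\le1$.

With $c_\lambda=2+\|\lambda_-\|\in[2,3]$, define
$$\begin{aligned}
c_\lambda F_1&=\varphi_1+\varphi_b^\sharp+\int\varphi_{b+z}^\sharp\,\lambda_-(dz),\\
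c_\lambda F_0&=E[\varphi_b(\cdot-B_\delta);S\ge\delta]+\varphi_b^\sharp+\int\varphi_{b+z}^\sharp\,\lambda_+(dz).
\end{aligned}$$
Both are probability densities. All means lie in $[-M,M]$, and all variances are at least $b-\rho D=1-D+\delta$. So $F_1$ and $F_0$ come from priors of levels $1$ and $b$.

By (A.4), $c_\lambda(F_1-F_0)=d^\sharp$, where $d=\nu-\int\varphi_{b+z}\,\lambda(dz)$. We use $c_\lambda F_0\ge\varphi_b^\sharp$, the convexity of $(x,y)\mapsto x^2/y$, and then (A.1) and (B.1):
$$\int\frac{(F_1-F_0)^2}{F_0}\le\frac12\int\frac{d^2}{\varphi_b}\le\frac2{N^2}\sum_{m\ge1}\Big(\frac\rho b\Big)^{2m}\le\frac2{N^2\delta}.$$
The last step uses $\rho/b\le1-\delta$. Relative entropy is at most the $\chi^2$ divergence, so Pinsker's inequality gives $\mathrm{TV}(F_0^{\otimes T},F_1^{\otimes T})\le N^{-1}\sqrt{T/\delta}$. Apply (A.5). $\square$

### B.3 Proof of Lemma 3.1

Since $\sum_i\Pi_{ii}\le q$, Step 1 discards at most $pT/2$ indices. For $i\in\mathcal I$, the residual $r_i$ is $N(m_i,v_i)$ with
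$$|m_i|\le M+M\sqrt{T\Pi_{ii}}\le M',\qquad \sigma_i^2-h\le(1-\Pi_{ii})^2\sigma_i^2\le v_i\le\overline\sigma^2 .$$
Because $u_f$ is a polynomial solution of the heat equation,
$$Eu_f(r_i,-s)=u_f(m_i,v_i-s).$$
If $0\le s-\overline\sigma^2\le h$, then (a) applies to every term. If $\Delta+h\le\overline\sigma^2-s\le t_1$, then every term is at least $-A$, and (c) applies to a fraction at least $p/2$ of the terms. This proves both bounds on $E\Psi(s)$.

For the variance, put $\psi(y)=u_f(y,-s)$ and expand $f(t)=\sum_{m\le k}c_m(t-w+s)^m$. Let $f_*$ be the maximum of $|f|$ on the disc in (3.1). Cauchy's estimate gives $|c_m|w^m\le f_*$. The explicit formula for $He_{2m}$ gives
$$\psi(y)=\sum_{m\le k}c_mw^m\frac{He_{2m}(y/\sqrt w)}{(2m-1)!!}.$$
We have $He_{2m}'=2mHe_{2m-1}$, and $\sqrt{(2m)!}\le\sqrt{2m}\,(2m-1)!!$ for $m\ge1$. Cramér's inequality therefore yields
$$|\psi'(y)|\le Ck^2w^{-1/2}f_*\,e^{y^2/(4w)} .$$
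The vector $r$ is a $1$-Lipschitz affine image of a standard normal vector. The Gaussian Poincaré inequality [4] gives $\operatorname{Var}\Psi(s)\le|\mathcal I|^{-2}\sum_{i\in\mathcal I}E\psi'(r_i)^2$. Finally,
$$Ee^{r_i^2/(2w)}=\sqrt{\frac w{w-v_i}}\,\exp\Big(\frac{m_i^2}{2(w-v_i)}\Big),$$
and $|\mathcal I|\ge T/2$. This proves (3.1). $\square$

### B.4 Proof of Theorem 3.1

Note that $\ell\ge\log2$ and $1/2\le\kappa\le2L$.

**Lower bound.** (i) Comparing $N(0,1)$ with $N(0,1-cT^{-1/2})$ in (A.5) gives $R_N\ge c'T^{-1/2}$.

(ii) Let $M>0$. This step is the moment-matching argument for a common variance, as in [6, 17]. Take $k=\lceil C_1\kappa\rceil$ with $C_1\ge1$, and $\delta=\frac14\min(1,M^2/k)$. Let $F_1=\varphi_1$ and $F_0=E\varphi_b(\cdot-\sqrt\delta\,\xi_k)$. The means are bounded by $M$. By (A.1),
$$\|F_1-F_0\|_1\le\sum_{m\ge k}(\delta/b)^m\le2(2\delta)^k .$$
We have $2\delta\le1/2$ and $2\delta\le\ell M^2/L\le\ell/(e^\ell-2)$. Hence $\log(1/(2\delta))\ge c\ell$ for an absolute constant $c>0$. For a large absolute $C_1$, we get $\|F_1-F_0\|_1\le2T^{-2}$. Thus $R_N\ge c\min(1,M^2/\kappa)$.

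(iii) Let $D>0$ and
$$\delta=\tfrac1{100}\min\Big\{D,\ \max\big(D/\kappa^2,\,(M^4D/\kappa^2)^{1/3}\big)\Big\}.$$
We apply Lemma 2.1 to the smaller class with $D/2$ in place of $D$, taking $N=T$. Since $\mathcal K(D/2)\ge\ell/\sqrt2$, we have $\tau\le6\kappa/\sqrt D$. Depending on which term attains the maximum, either $\tau\sqrt\delta\le\log2$ or $\tau\sqrt\delta\le M^2/(2\delta)$. In both cases $e^{\tau\sqrt\delta}P(S<\delta)\le2$. The lemma gives $R_N\ge c\delta$ when $\delta\ge T^{-1/2}$, and (i) gives the same bound otherwise.

Finally, $D/\kappa^2\le4D$ and $(M^4D/\kappa^2)^{1/3}\le\max(D,M^2/\kappa)$. So $\varrho\le C(\delta+M^2/\kappa)$, with $\delta$ as in (iii). Together, (i)–(iii) prove the lower bound.

**Upper bound.** Let $\kappa_0\ge8$ and $C_0\ge8$ be large constants depending on $p$ and $q$.

Suppose first that $\kappa\le\kappa_0$, so that $\varrho\ge c(D+M^2)$. The estimator $|r|^2/T$ has absolute bias at most $D+M^2+q/T$. By the Poincaré inequality, its variance is at most $4(1+M^2)/T$. This proves the bound in this case.

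Now let $\kappa>\kappa_0$, and set
$$k=\lfloor\kappa/32\rfloor,\qquad h=C_0\varrho,\qquad W=D+9h,\qquad f(t)=\mathsf T_k(1+2t/W).$$
We may assume $h\le1$, since otherwise the bound is trivial. We have $e^{-\ell}\ge T^{-1/8}$, and hence $D+M^2/L\ge e^{-\ell}/2$ for large $T$. Using $\kappa\le2L$, we obtain
$$W\ge e^{-\ell}/2,\qquad h\ge T^{-1/8}L^{-2}\ge4q/(pT).\tag{B.2}$$

Put $\gamma=k\sqrt{h/W}$, so that $\gamma\ge k\min\{\sqrt{h/(2D)},\,1/\sqrt{18}\}$. The number $h$ is at least $C_0$ times each term of $\varrho$. So for large $C_0$ and $\kappa_0$,
$$\gamma\ge M'^2/h,\qquad\gamma\ge\log(16/p).$$

We check Lemma 3.1 with $A=e^{3\gamma}$, $\Delta=9h$ and $t_1=\infty$. The inequality $(2m)!\ge2^m(m!)^2$ implies $(2M'^2)^m/(2m)!\le e^{M'^2/h}h^m/m!$. For $|\eta|\le M'$ and $-W\le t\le0$, A.2 then gives
$$|u_f(\eta,t)|\le e^{M'^2/h}\sum_m\frac{h^m}{m!}f^{(m)}(0)=e^{M'^2/h}f(h)\le e^{3\gamma}.$$
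For $t\ge0$, all derivatives of $f$ are nonnegative, so $u_f(\eta,t)\ge f(t)\ge0$. For $t\ge9h$, (A.2) gives $f(t)\ge\frac12e^{5\gamma}\ge8A/p$. Thus (a)–(c) hold.

Use the grid $h\mathbb Z\cap[0,2]$, and take $w=2$ in (3.1). We have $M'^2\le h\gamma\le k$. By (B.2), $|f(z)|\le(3+16/W)^k\le e^{7k\ell}$ for $|z|\le4$. Therefore
$$\operatorname{Var}\Psi(s)\le Ce^{16k\ell}/T\le CT^{-1/2}.$$
By Chebyshev's inequality, $|\Psi(s)-E\Psi(s)|<1$ at all grid points, outside an event of probability at most $CT^{-1/2}/h\le T^{-1/4}$. Lemma 3.1 now gives
$$P(|\hat s-\overline\sigma^2|>10C_0\varrho)\le T^{-1/4}.\tag{B.3}$$
Since $T^{-1/4}\le h$ for large $T$, the risk is at most $11C_0\varrho$. $\square$

### B.5 Proof of Theorem 3.2

Put
$$\tau_T=\frac L{\sqrt D\,\mathcal K(D)},\qquad\delta_T=3\Big(\frac{M^2}{4\tau_T}\Big)^{2/3}.$$
The claim is that $R_N\sim\delta_T/2$. Fix $0<\epsilon<1/4$. Constants in this proof may depend on $\epsilon$, $M$ and $D$.

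**Lower bound.** In Lemma 2.1 take $\delta=(1-\epsilon)\delta_T$ and $N=L\sqrt T$. Then $\tau\sim\tau_T$ and $N^{-1}\sqrt{T/\delta}\to0$. The maximum of $s\sqrt{\delta-s}$ over $0<s<\delta$ is $2(\delta/3)^{3/2}$. So for large $T$,
$$\tau\sqrt{\delta-s}\le\frac{2\tau(\delta/3)^{3/2}}s\le(1-\epsilon)\frac{M^2}{2s},\qquad0<s<\delta .$$
By the tail bound in A.3, $Ee^{(1-\epsilon)M^2/(2S)}<\infty$. Dominated convergence shows that the expectation in Lemma 2.1 tends to $0$. Hence $R_N\ge(1-\epsilon-o(1))\delta_T/2$ for every design.

**Upper bound.** Here $q=0$, so $M'=M$.

*Step 1: the polynomial.* Let $\rho=1+5\epsilon/D$. Let $\alpha$ be the largest integer multiple of $\pi/H$ with $\alpha\mathcal K(D)\le(\frac12-\epsilon)L$. By A.4, the function $g_0(z)=\cosh(\alpha\zeta(z/\rho))$ is analytic in $|z|<\rho$ and bounded there by $T^{1/2-\epsilon}$. It is bounded by $1$ on $[-D-5\epsilon,0]$, and it is increasing and at least $1$ on $[0,\rho)$.

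Let $g$ be its Taylor polynomial of degree $k=\lceil CL\rceil$. For large $C$, Cauchy's estimate gives $|g-g_0|\le1$ on $|z|\le1+4\epsilon$. Hence
$$|g|\le2\ \text{ on }[-D-4\epsilon,0],\qquad g\ge g_0-1\ge0\ \text{ on }[0,1].\tag{B.4}$$
Define
$$\Gamma(\eta,a)=\tfrac12\{\varphi_a(M-\eta)+\varphi_a(M+\eta)\},\qquad u_0(\eta,t)=\int_0^\epsilon g(t-a)\Gamma(\eta,a)\,da,$$
and let $f(t)=u_0(0,t)$. This is a polynomial of degree at most $k$. Since $\int_0^\epsilon\Gamma(\eta,a)\,da\le1$,
$$|f(z)|\le2T^{1/2-\epsilon},\qquad|z|\le1+3\epsilon.\tag{B.5}$$

*Step 2: comparison of $u_f$ with $u_0$.* Let $U=u_0-u_f$. For $|\eta|<M$, we have $\frac12\partial_\eta^2\Gamma=\partial_a\Gamma$, and $\Gamma$ and its derivatives vanish as $a\downarrow0$. Integration by parts gives
$$\partial_\eta^2U=2\partial_tU+2g(t-\epsilon)\Gamma(\eta,\epsilon),\qquad U(0,t)=\partial_\eta U(0,t)=0 .$$
Let $\mathcal P$ denote integration in $\eta$ from $0$. Then $U=2\mathcal P^2\partial_tU+2g(t-\epsilon)\mathcal P^2\Gamma(\cdot,\epsilon)$. Since $U$ is a polynomial in $t$, iteration of this identity terminates and yields
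$$U(\eta,t)=\sum_{m=0}^k2^{m+1}g^{(m)}(t-\epsilon)\,\big(\mathcal P^{2m+2}\Gamma(\cdot,\epsilon)\big)(\eta).$$
For $-D-\epsilon\le t\le\epsilon/2$, the point $t-\epsilon$ lies in a fixed compact subinterval of $(-D-4\epsilon,0)$. By (A.3) and (B.4), $|g^{(m)}(t-\epsilon)|\le2(Ck)^m$. Also $|\mathcal P^j\Gamma(\cdot,\epsilon)|\le\epsilon^{-1/2}M^j/j!$. Therefore
$$|U(\eta,t)|\le C\sum_{m\ge0}\frac{(Ck)^m}{(2m)!}\le e^{C_2\sqrt L},\qquad|\eta|\le M,\quad-D-\epsilon\le t\le\epsilon/2 .\tag{B.6}$$
The endpoints $|\eta|=M$ are included by continuity.

*Step 3: the conditions of Lemma 3.1.* Take $h=1/L$, $t_1=\epsilon/2$, $A=2+e^{C_2\sqrt L}$, and
$$\tau'=\frac{(1-2\epsilon)\tau_T}{\sqrt\rho},\qquad\Delta=3(1+\epsilon)\Big(\frac{M^2}{4\tau'}\Big)^{2/3}.$$
Conditions (a) and (b) follow from (B.4) and (B.6) for large $T$.

For (c), let $|\eta|\le M$ and $\Delta\le t\le t_1$. For $a\in[2\Delta/3-h,\,2\Delta/3]$,
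$$g(t-a)\ge g_0(\Delta/3)-1=e^{(1+o(1))\tau'\sqrt{\Delta/3}},\qquad\Gamma(\eta,a)\ge\tfrac12\varphi_a(M)\ge e^{-(1+o(1))3M^2/(4\Delta)} .$$
The rest of the integral defining $u_0$ is at least $-2$. By the choice of $\Delta$,
$$\tau'\sqrt{\Delta/3}=(1+\epsilon)^{3/2}\,\frac{3M^2}{4\Delta},$$
and both sides are of order $L^{2/3}$. Hence $u_0(\eta,t)\ge e^{cL^{2/3}}$ for large $T$. Since $\sqrt L=o(L^{2/3})$, (B.6) gives (c).

*Step 4: the estimate.* Let $\tilde s$ be the estimator in (B.3). For large $T$, we have $|\tilde s-\overline\sigma^2|\le\epsilon/4$ with probability at least $1-T^{-1/4}$. Compute $\hat s$ with the present $f$ and $A$ on the grid $h\mathbb Z\cap[\tilde s-\epsilon/4,\,2]$.

For $|s-\overline\sigma^2|\le\epsilon/2$, apply (3.1) with $w=\overline\sigma^2+\epsilon$. The disc in (3.1) lies in $|z|\le1+3\epsilon$, so (B.5) gives $\operatorname{Var}\Psi(s)\le CL^4T^{-2\epsilon}$. Thus $|\Psi(s)-E\Psi(s)|<1$ at all such points of $h\mathbb Z$, outside an event of probability $CL^5T^{-2\epsilon}$.

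Outside the two exceptional events, Lemma 3.1 gives $\overline\sigma^2-\Delta-h<\hat s\le\overline\sigma^2+h$. The estimator $\hat s+\Delta/2$ therefore has risk at most $\Delta/2+O(1/L)$, uniformly over (N). The ratio $\Delta/\delta_T$ does not depend on $T$, and it tends to $1$ as $\epsilon\downarrow0$. $\square$

### B.6 Proof of Lemma 4.1

Let $F$ be the distribution function of $e^{-V}$, and put $I=e^{-V}\circ F^{-1}$ on $(0,1)$. This function tends to $0$ at both ends. Its derivative is locally Lipschitz, and $I''=-(V''\circ F^{-1})/I$ almost everywhere. The corresponding function for $N(0,v)$ is $I_v=I_1/\sqrt v$, and $I_v''=-1/(vI_v)$.

On a maximal interval where $I<I_b$, the difference $I-I_b$ would be concave, negative, and zero at the endpoints. This is impossible, so $I\ge I_b$. In the same way, $I\le I_a$.

Let $G=F^{-1}\circ\Phi$, where $\Phi=1-\overline\Phi$. Then $G'=(I_1/I)\circ\Phi$ takes values in $[\sqrt a,\sqrt b]$. The variable $G(B_1)$ has density $e^{-V}$ and mean zero. Itô's formula, applied to the martingale $E[G(B_1)\mid B_t]$, gives $G(B_1)=\int_0^1\theta_t\,dB_t$ with $\theta_t=E[G'(B_1)\mid B_t]$. $\square$

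### B.7 Proof of Theorem 4.1

**Upper bound.** We use the inequality $\overline\Phi(z+x)\le e^{-zx-x^2/2}\,\overline\Phi(z)$ for $z,x\ge0$.

In law, each error is a Brownian motion evaluated at a random time that is at most $\overline\sigma^2$. The reflection principle gives $P(|\varepsilon_i|>\overline\sigma z)\le4\overline\Phi(z)$. Since $Q\le M+\max_i|\varepsilon_i|$,
$$E(Q-M-\overline\sigma z_T)_+\le\int_0^\infty4e^{-z_Tx}\,dx=4/z_T .$$

For the other direction, fix $z\ge0$. Among the indices whose errors are $N(0,\overline\sigma^2)$, let $\mathcal E$ be the set with $|\varepsilon_i|>\overline\sigma z$, and let $n=|\mathcal E|$. Given $\mathcal E$, the signs of these errors are independent and uniform.

Suppose that $Q\le\overline\sigma z$, and let $\beta'$ be a minimizer. Then $\eta_i+(\beta-\beta')^\top x_i$ has the sign strictly opposite to that of $\varepsilon_i$, for every $i\in\mathcal E$. A family of $n$ affine functions on $\mathbb R^q$ has at most $(n+1)^q$ strict sign patterns. Hence
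$$P(Q\le\overline\sigma z)\le E[(n+1)^q2^{-n}]\le C\,E(2/3)^n\le C\exp\big(-\tfrac23pT\,\overline\Phi(z)\big).$$
For $0\le x\le z_T$, we have $T\overline\Phi(z_T-x)\ge e^{z_Tx/2}$. Integrating over $x$ gives $E(\overline\sigma z_T-Q)_+\le C/z_T$.

The two bounds give $E|\hat\sigma-\overline\sigma|\le M/(2z_T)+C/z_T^2$. Since $\hat\sigma+\overline\sigma\le2$,
$$E|\hat\sigma^2-\overline\sigma^2|\le M/z_T+2C/z_T^2 .$$
As $z_T\sim\sqrt{2L}$, this proves both upper bounds.

**Lower bound.** If $M>0$, fix $0<M_1<M$ and take $\delta=M_1\sqrt{2/L}$ and $a=b-\delta^2$. If $M=0$, take $\delta=c_0/L$, with $c_0$ a small constant, and $a=1-4\delta$. In both cases $1-D<a<b$ for large $T$.

With $\nu$ as in (A.4), put $\gamma=1/a-1$ and $\gamma_S=1/a-1/(1-S)$, and let
$$J(y)=\frac{\nu(y)}{\varphi_a(y)}=E\Big[\sqrt{\tfrac a{1-S}}\;e^{\gamma_Sy^2/2};\,S<\delta\Big].$$
On $\{S<\delta\}$ we have $0<\gamma_S\le\gamma$. The function $\chi=\log(1+J)$ is even and nonnegative. It is convex, because mixtures of log-convex functions are log-convex. We claim that for large $T$,
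$$\chi''\le\frac{J''}{1+J}\le(\gamma+2\gamma^2L)\frac J{1+J}\le\frac1a-\frac1b\qquad\text{on }|y|\le\sqrt{2L}.\tag{B.7}$$
The first two inequalities follow by differentiation. We check the third in each case.

If $M>0$, then $\gamma_S\le\delta-S+C\delta^2$ and $\delta^2L=O(1)$. On the stated range,
$$J\le Ce^{\delta L}Ee^{-LS}\le Ce^{-(M-M_1)\sqrt{2L}} .$$
Also $\gamma+2\gamma^2L=O(1)$ and $1/a-1/b\ge\delta^2$, so (B.7) holds.

If $M=0$, then $J\le e^{\gamma L}$ on this range, and $1/a-1/b\ge3\gamma/4$. The quantity $(1+2\gamma L)e^{\gamma L}/(1+e^{\gamma L})$ tends to $1/2$ as $\gamma L\to0$. So (B.7) holds for small $c_0$.

Let $\tilde\chi$ equal $\chi$ on $|y|\le\sqrt{2L}$ and follow its tangent lines outside. Then $0\le\tilde\chi\le\chi$. The function $g=\varphi_ae^{\tilde\chi}$ satisfies $\varphi_a\le g\le\varphi_a+\nu$, and
$$\int(\varphi_a+\nu-g)\le\int_{|y|>\sqrt{2L}}\nu\le2\overline\Phi(\sqrt{2L})=o(1/T).$$
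By (B.7) and Lemma 4.1, the density $g/\!\int g$ belongs to the G-normal family with variance interval $[a,b]$.

Now take $F_1=\frac13(\varphi_1+\varphi_a^\sharp+\varphi_b)$, which comes from a prior of level $1$. By (A.4),
$$3F_1=E[\varphi_b(\cdot-B_\delta);S\ge\delta]+(\varphi_a+\nu)^\sharp+\varphi_b .$$
Define $F_0$ by replacing $\varphi_a+\nu$ with the multiple of $g$ that has the same mass. Then $F_0$ comes from a prior of level $b$ in class (G), and $\|F_1-F_0\|_1=o(1/T)$. By (A.5), $R_G\ge(1-o(1))\delta/2$. This is the required bound when $M=0$. When $M>0$, let $M_1\uparrow M$. $\square$
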